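# Minimax-Tight Quantile Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile risk control uses $n$ calibration points to tune a predictor so that a quantile-based summary of its losses on $m$ test points meets a target with probability $1-\delta$. Shi, Xi, Jing and Wei recently proposed an occupancy bound for this task. They showed that it approaches the optimal bound at rate $\mathcal O_p(n^{-1/2})$ when $m$ is fixed and the loss density is bounded above and below. However, these conditions exclude discrete losses, and we show that the bound can undercover. We introduce Pooled Quantile Risk Control (PQRC), which is valid under exchangeability, including after tuning. Our main theorem determines the minimax distance to the optimal bound over all loss distributions, up to constants, for every quantile-based risk measure and all $n,m$. PQRC attains it. For CVaR with tail mass $\tau$, this distance is $\min\{1,(n\tau)^{-1/2}+(m\tau)^{-1}\}$. The key idea is to replace density assumptions by isoperimetric inequalities for the test risk. When $m\log^3(em)=o(n)$, PQRC also attains the optimal leading constant, without regularity conditions.

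## 1 Introduction

A predictor with a small average loss may still fail badly on a minority of inputs. Conformal risk control [1] and risk-controlling prediction sets [2] calibrate the average. Quantile risk control [3] also covers summaries such as value-at-risk (VaR) and conditional value-at-risk (CVaR). A useful bound on such a summary must be valid, and it must be close to the bound one would use if the loss distribution were known.

Shi et al. [4] pursue both goals with Occupancy-based Quantile Risk Control (OQRC). Their tightness theorem needs a fixed test size and a density bounded away from zero and infinity. They leave general losses open, including the false negative proportion used in their experiments. Their validity claims also turn out to be false (Proposition 2.1). This raises the question of how close a valid bound can be to the optimal one, for an arbitrary loss distribution and test size.

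We answer it with Pooled Quantile Risk Control (PQRC). Our contributions are the following.

- **The minimax rate.** For every risk measure and all $n,m$, the best possible worst-case distance to the optimal bound is of the order of an explicit quantity $\Omega_{n,m}(\psi)$. PQRC attains it while remaining valid after tuning (Theorems 3.1 and 3.3).
- **The root-$n$ rate for every test size.** Under a density lower bound alone, PQRC has expected error $O(n^{-1/2})$, with a constant free of $m$ and of the risk measure (Theorem 3.3).
- **The optimal constant.** If $m\log^3(em)=o(n)$, we find the limiting law of the bound uniformly over distributions and risk measures, and prove a matching local lower bound (Theorem 3.6).

## 2 Preliminaries

**Problem Setup.** Let $N=n+m$. The losses $X_1(\lambda),\dots,X_N(\lambda)\in[0,1]$ are non-increasing in $\lambda\in\Lambda\subseteq\mathbb R$. The first $n$ are observed and the other $m$ form the test batch. Validity results assume that the loss curves are exchangeable. Tightness results assume that they are i.i.d., with CDF $F$ at the value of $\lambda$ under discussion. We usually suppress $\lambda$, and write $\widehat F_n$ and $\widehat F_m$ for the calibration and test empirical CDFs.

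Fix $\delta\in(0,1/2]$. Unless stated otherwise, $c,C>0$ depend only on $\delta$ and may change between lines. The standard normal CDF and density are $\Phi$ and $\varphi$.

**Quantile Risk Control.** A probability measure $\psi$ on $(0,1]$ defines the risk of a batch $y\in[0,1]^m$:
$$R(y)=\sum_{j=1}^m w_j\,y_{(j)},\qquad w_j=\psi\big((\tfrac{j-1}m,\tfrac jm]\big).$$
Let $R_{\rm test}$ be the risk of the test batch and $G(r)=\mathbb P(R_{\rm test}>r)$. For a random variable $Y$, put $q_Y(u)=\min\{r:\mathbb P(Y>r)\le u\}$, and abbreviate $q=q_{R_{\rm test}}$. As in [4], the optimal bound is $M^*=q(\delta)$.

OQRC draws a uniformly random multiset of size $m$ from the $n+1$ labelled values $X_1,\dots,X_n,1$. Its bound $R^{\rm occ}$ is the $(1-\delta)$-quantile of the risk of this multiset. The next result contradicts Theorems 3.2 and 3.5 of [4].

**Proposition 2.1.** *The following hold with i.i.d. losses.*

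1. *For every $\epsilon>0$ there are $n,m,\psi,\alpha$ and a loss density bounded away from $0$ and $\infty$ on $[0,1]$ such that $\mathbb P(R^{\rm occ}<\alpha<R_{\rm test})>1-\epsilon$.*
2. *For the mean loss and $m=3$, there is an $F$ such that $\mathbb P(R_{\rm test}>R^{\rm occ})>\delta$ for all large $n$.*

All proofs are in Appendix A.

## 3 Method

Two quantities govern tightness. Put $\theta(u)=\arcsin\sqrt u$ and $t_j=\theta(j/(m+1))$. The first quantity measures how concentrated the weights are:
$$\Omega=\Omega_{n,m}(\psi)=\max_{t\in\mathbb R}\ \sum_{j:\ t\le t_j\le t+n^{-1/2}}w_j .$$
The second is the longest nearly empty stretch of loss values:
$$\omega=\omega_n(F)=\sup\{y-x:\ 0\le x<y\le1,\ \mathbb P(x<X_1<y)\le n^{-1/2}\}.$$

### 3.1 Upper Confidence Bound via the Pooled Sample

PQRC bounds a reference risk that depends only on the pooled $N$ losses. Let $\rho=m/n$ and $\Delta=\frac54\rho^{2/3}$.

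**Small batches** ($\Delta\le\delta/2$). Let $\widehat G(r)$ be the fraction of $m$-subsets $S$ of the calibration set with $R(X_S)>r$. Set
$$R^+=\min\{r:\widehat G(r)\le\delta-\Delta\}.$$

**Large batches** ($\Delta>\delta/2$). For a non-decreasing function $H$, define
$$T(H)=\sum_{j=1}^m w_j\int_0^1\mathbf 1\{H(x)<\tfrac j{m+1}\}\,dx .$$
Let $(x_0,\dots,x_n)$ be uniform among non-negative integer vectors with sum $m$. Put $D=\max_{0\le i\le n}\big(i/n-\sum_{k<i}x_k/m\big)$, and set
$$R^+=\min\{T(\widehat F_n-d),\ T(\widehat F_n)+b\},\qquad d=q_D(\delta/4),\quad b=\frac{24\,\Omega}{\delta}\sqrt{\frac n{m\wedge n}} .$$

In both cases $R^+(\lambda)$ is non-increasing. We call $\lambda$ *certified* if $R^+(\lambda)\le\alpha$.

**Theorem 3.1.** *Under exchangeability, for all $n,m,\psi$ and every $\lambda$, we have $\mathbb P(R_{\rm test}(\lambda)>R^+(\lambda))\le\delta$. Moreover, for every $\alpha$ and every measurable data-dependent $\hat\lambda$,*
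$$\mathbb P\big(R^+(\hat\lambda)\le\alpha<R_{\rm test}(\hat\lambda)\big)\le\delta .$$

Any rule that returns a certified parameter therefore controls the test risk. The second assertion needs its own argument, because $R_{\rm test}$ is random.

### 3.2 Monte-Carlo Approach for PQRC

The small-batch rule need not enumerate subsets. Draw $B$ independent uniform $m$-subsets of the calibration set, and use the same ones for all $\lambda$. Let $R_B^+$ be the $\ell$-th largest of their risks, where $\ell=\lfloor(B+1)(\delta-\Delta)\rfloor\ge1$.

**Proposition 3.2.** *Theorem 3.1 holds for $R_B^+$. If $B/n\to\infty$, so does Theorem 3.6 below.*

### 3.3 Theoretical results on PQRC

**Tightness of PQRC.** This is our main theorem.

**Theorem 3.3.** *For all $n,m,\psi$ and every distribution $F$ on $[0,1]$,*
$$\mathbb E|R^+-M^*|\le C\min\{\Omega_{n,m}(\psi),\ \omega_n(F)\}.$$
*Conversely, for all $n,m,\psi$, every possibly randomized function $\widetilde R$ of the calibration losses, valid or not, satisfies*
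$$\sup_F\ \mathbb E|\widetilde R-M^*|\ge c\,\Omega_{n,m}(\psi).$$

If $F$ has density at least $f_0$, then $\omega_n(F)\le1/(f_0\sqrt n)$. The rate in Theorem 3.6 of [4] thus holds for a valid bound, in expectation, uniformly in $m$ and $\psi$, and without a density upper bound. The $\Omega$ bound needs no density at all.

The difficulty is that a small error in confidence level could move a quantile of $R_{\rm test}$ a long way. The following estimate limits that movement.

**Proposition 3.4.** *If $m\le n$ and $\delta/4\le u\le v\le3/4$, then*
$$q(u)-q(v)\le C\min\{\Omega,\omega\}\Big(1+(v-u)\sqrt{n/m}\Big).$$

**Calibrating $\lambda$.** Tightness passes to the selected parameter.

**Corollary 3.5.** *Let $t>0$ and $\varepsilon=\min\{\Omega,\sup_\lambda\omega_n(F_\lambda)\}$. With probability at least $1-C\varepsilon/t$, PQRC certifies every $\lambda$ with $M^*(\lambda)\le\alpha-t$ and no $\lambda$ with $M^*(\lambda)\ge\alpha+t$.*

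**The optimal constant.** Define
$$\chi_r(x)=\mathbb P(R_{\rm test}>r\mid X_{n+1}=x)-G(r),\qquad \sigma(r)=\frac m{\sqrt n}\,\|\chi_r\|_{L^2(F)} .$$

**Theorem 3.6.** *Let $F,\psi,m,\alpha$ vary arbitrarily with $n$, subject to $m\log^3(em)=o(n)$.*

1. *With the ratio read as $\pm\infty$ when $\sigma(r)=0$,*
$$\sup_r\Big|\mathbb P(R^+\le r)-\Phi\Big(\frac{\delta-G(r)}{\sigma(r)}\Big)\Big|\to0 .$$
2. *Suppose $G(\alpha)=\delta$, and fix $h>0$. There are distributions $F_\pm$, with $dF_\pm/dF\to1$ uniformly, under which $\mathbb P_\pm(R_{\rm test}>\alpha)=\delta\pm(h+o(1))\sigma(\alpha)$ and every rule $\widetilde R$ satisfies*
$$\mathbb P_+(\widetilde R\le\alpha)+\mathbb P_-(\widetilde R>\alpha)\ge2\Phi(-h)-o(1).$$
*For PQRC, both terms converge to $\Phi(-h)$.*

In this range, no rule separates barely safe from barely unsafe parameters better than PQRC.

## 4 Examples

**Standard risk measures.** Theorem 3.3 gives the following minimax errors over all loss distributions (Appendix A.8).

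| Risk measure | Minimax order of the expected error |
|---|---|
| Mean | $n^{-1/2}+m^{-1}$ |
| CVaR with tail mass $\tau$ | $\min\{1,\ (n\tau)^{-1/2}+(m\tau)^{-1}\}$ |
| VaR | $1$ |

**Fixed test size.** Fix $m,\psi,F$ and suppose $G'(M^*)$ exists and is negative. Then $G(M^*)=\delta$, and $\|\chi_r-\chi_{M^*}\|_2^2\le|G(r)-\delta|\to0$ as $r\to M^*$. Taking $r=M^*+x/\sqrt n$ in Theorem 3.6 gives
$$\sqrt n\,(R^+-M^*)\ \Rightarrow\ \mathcal N\big(0,\ m^2\|\chi_{M^*}\|_2^2/G'(M^*)^2\big).$$

## 5 Discussion

**Why the occupancy bound fails.** The test occupancy vector is uniform marginally, but not conditionally on the calibration losses. OQRC orders occupancy vectors using those same losses, so the rank of the realized vector need not be uniform. Rodríguez [5] identified this obstruction for finite-population means. Proposition 2.1 shows that i.i.d. sampling does not remove it, and that coverage can be arbitrarily close to zero.

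**The role of the test size.** Since $\Omega\ge\max_jw_j\ge1/m$, no rule converges to $M^*$ uniformly in $F$ when $m$ is fixed. For CVaR at a fixed level, the worst-case error is $O(n^{-1/2})$ exactly when $m$ is at least of order $\sqrt n$. Batches of that size make the density assumption unnecessary.

## 6 Related Work

**Distribution-free inference for batches.** The law of test ranks is studied by Gazin et al. [6]. Lee et al. [7] use it to construct valid bounds for monotone batch statistics. Their baselines include disjoint calibration blocks and a quantile over all subsets of the pooled sample; the latter is our small-batch reference risk. U-risk control [1] also averages over calibration subsets, with a correction of order $\min\{1,m^2/n\}$. Our contribution concerns the optimal distance to $M^*$.

**Quantile risk control.** The term $T(\widehat F_n-d)$ follows the confidence-band approach of Snell et al. [3]. Chen et al. [8] obtain asymptotic guarantees from L-statistics. For the population mean, the analogue of OQRC is Gaffke's bound, proved valid by Vlassis and Thomas [9] and efficient by Ming et al. [10]. Rodríguez [5] corrects it for finite populations.

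**Tools.** Limit laws for U-quantiles of fixed order are classical [11]. Handling growing order through a logarithmic lower bound on the first projection is an idea of Wager and Athey [12], who used it for trees. We prove such a bound for every symmetric increasing event. The isoperimetric inputs are from [13, 14].

## 7 Conclusion

We determined the minimax tightness of quantile risk control for every risk measure and every pair of sample sizes. PQRC attains it with finite-sample validity after tuning, and has the optimal constant when $m\log^3(em)=o(n)$.

**Limitation.** For larger $m$ we prove only the optimal order, and the constants are not tuned for practice. Our upper bounds concern PQRC rather than OQRC. We report no experiments.

## A Proofs

### A.1 Auxiliary results

Both $\{Y\ge q_Y(u)\}$ and $\{Y\le q_Y(u)\}$ have probability at least $u\wedge(1-u)$. Hence, for any constant $a$,
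$$|q_Y(u)-a|\le\|Y-a\|_2\big/\sqrt{u\wedge(1-u)}.\tag{1}$$

For $s,t\in[0,\pi/2]$ we have $\sin^2s-\sin^2t=\sin(s+t)\sin(s-t)$, with $\sin(s+t)\ge\sin t\cos t$ and $|\sin(s-t)|\ge|s-t|/2$. Therefore
$$|\theta(u)-\theta(p)|\le2|u-p|/\sqrt{p(1-p)}.\tag{2}$$

An open subinterval of $[0,1]$ with $F$-mass at most $\epsilon$ can be cut at quantiles into at most $1+\sqrt n\,\epsilon$ open intervals of mass at most $n^{-1/2}$. Thus
$$\text{its length is at most }(1+\sqrt n\,\epsilon)\,\omega.\tag{3}$$

For integers $0\le k\le m$ and $1\le j\le m$, we have $k<j$ if and only if $k/m<j/(m+1)$. Consequently $R_{\rm test}=T(\widehat F_m)$. Put $g(t)=\sum_jw_j\mathbf 1\{t<t_j\}$. For any CDF $H$,
$$T(H)=\int_0^1g(\theta(H(x)))\,dx,\qquad |g(s)-g(t)|\le\Omega\,(1+\sqrt n\,|s-t|).\tag{4}$$

**Lemma A.1.** *Let $F_k$ be the empirical CDF of $k$ i.i.d. draws from $F$.*

1. *$\|T(F_k)-T(F)\|_2\le\Omega(1+2\sqrt{n/k})$. The same holds for draws without replacement from a finite population with CDF $F$.*
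2. *For non-decreasing $H$, $|T(H)-T(F)|\le\omega(1+2\sqrt n\,\|H-F\|_\infty)$. In particular, $\|T(F_k)-T(F)\|_2\le C\omega(1+\sqrt{n/k})$.*

*Proof.* Under either sampling scheme, $F_k(x)$ has mean $p=F(x)$ and variance at most $p(1-p)/k$. Part 1 follows from (2), (4) and Minkowski's inequality.

For part 2, let $\epsilon=\|H-F\|_\infty$. The sets $\{H<u\}$ and $\{F<u\}$ differ only inside the interval $\{u-\epsilon\le F<u+\epsilon\}$, whose interior has mass at most $2\epsilon$. Apply (3). The last claim uses the DKW inequality $\mathbb P(\|F_k-F\|_\infty>t)\le2e^{-2kt^2}$ [15]. ∎

**Lemma A.2.** *Let $V$ be the vector of $m$ uniform order statistics, $A$ a Borel set of ordered vectors, and $r>0$. Let $A^r$ consist of the ordered vectors $v$ with $\max_j|\theta(v_j)-\theta(v'_j)|<r$ for some $v'\in A$. Then*
$$\mathbb P(V\in A^r)\ge\Phi\big(\Phi^{-1}(\mathbb P(V\in A))+\sqrt{2m}\,r\big).$$

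*Proof.* On the unit sphere $S^k$, the geodesic $r$-neighbourhood of a set of normalized measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+\sqrt{k-1}\,r)$ [13].

Let $z$ be uniform on $S^{2m+1}\subset\mathbb C^{m+1}$. Then $(|z_i|^2)_i$ is uniform on the simplex, so we may take $V_j=\sum_{i\le j}|z_i|^2$. Now $\theta(V_j)$ is the geodesic distance from $z$ to the subsphere $\{z_1=\dots=z_j=0\}$, so it is 1-Lipschitz. The $r$-neighbourhood of $\{V\in A\}$ therefore lies in $\{V\in A^r\}$. ∎

The next inequality is due to Bobkov and Götze [14]; we include the short proof. Write $J(p)=p(1-p)$, and let $\mathrm{Var}_i$ denote variance in coordinate $i$ with the others fixed.

**Lemma A.3.** *If $\phi\in[0,1]$ is a function of $m$ independent variables, then*
$$J(\mathbb E\phi)\le\mathbb E\Big(J(\phi)^2+\tfrac12\textstyle\sum_i\mathrm{Var}_i\,\phi\Big)^{1/2}.$$

*Proof.* We have $J(\mathbb E\phi)-\mathbb EJ(\phi)=\mathrm{Var}\,\phi$ and $J\le1/4$. So $J(\mathbb E\phi)^2\le(\mathbb EJ(\phi))^2+\frac12\mathrm{Var}\,\phi$, and Jensen's inequality gives the case $m=1$.

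For larger $m$, apply the induction hypothesis to $\bar\phi=\mathbb E_m\phi$, the average over the last coordinate. Bound $J(\bar\phi)$ by the one-variable case, and use $\sqrt{\mathrm{Var}_i\,\bar\phi}\le\mathbb E_m\sqrt{\mathrm{Var}_i\,\phi}$. Jensen's inequality for the Euclidean norm completes the induction. ∎

### A.2 Proof of Proposition 2.1

**Part 1.** Take an integer $K>\max\{1,1/(\epsilon\delta)\}$, and let $F$ be uniform on $\{1/K,\dots,1\}$. For large $n$, set $m=n^4$ and let $\psi$ be uniform on the union of the windows
$$(k/K+1/n,\ k/K+2/n],\qquad 1\le k<K.$$
With probability tending to one, $\|\widehat F_m-F\|_\infty<1/n$. The test quantile function then equals $(k+1)/K$ on window $k$, so $R_{\rm test}=v:=\frac1{K-1}\sum_{k=1}^{K-1}\frac{k+1}K$.

Let $F^*$ and $Y$ be the CDF and risk of the OQRC multiset. Generate its occupancy vector from $n$ uniform order statistics $V_{(i)}$ and $m$ further uniforms with empirical CDF $U_m$, all independent of the data. With $V_{(0)}=0$,
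$$F^*(k/K)=U_m\big(V_{(n\widehat F_n(k/K))}\big),\qquad k<K.$$
By the central limit theorems for empirical CDFs and quantiles, $\sqrt n\,(F^*(k/K)-k/K)$ converges jointly in $k$ to $\sqrt2\,\mathbb B(k/K)$, where $\mathbb B$ is a Brownian bridge.

With probability tending to one, the quantile function of $F^*$ is at most $(k+1)/K$ on each window $k$. Then $Y\ge v$ forces $F^*(k/K)\le k/K+1/n$ for every $k$. By cyclic symmetry of the increments, $\mathbb P(\mathbb B(k/K)\le0\text{ for all }k)=1/K$.

Since $R^{\rm occ}\ge v$ implies $\mathbb P(Y\ge v\mid X_{1:n})\ge\delta$, Markov's inequality gives
$$\limsup_n\mathbb P(R^{\rm occ}\ge v)\le1/(K\delta)<\epsilon .$$
Fix a large $n$. As $R^{\rm occ}$ takes finitely many values, some $\alpha<v$ has $\mathbb P(R^{\rm occ}<\alpha<R_{\rm test})>1-\epsilon$.

Both statistics are continuous in the losses, so this event is open. By the portmanteau theorem, the inequality persists when $F$ is weakly approximated by laws with densities bounded away from $0$ and $\infty$. Using these losses at $\lambda=0$ and zero losses at $\lambda=1$ gives a failure after tuning.

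**Part 2.** Let a loss be *high* (equal to $1$), *middle* (equal to $0.7$) or *low* (uniform on $[0.2,0.3]$) with probabilities $\pi_1,\pi_2,\pi_3$. The triples with the largest sums have a high value and no low value (type I). Next come those with two high values and one low value (type II). All others have smaller sums.

Choose $\pi_3$ small and $\pi_2^3=(1-\pi_3)^3-\delta+\pi_3^2$. Type I then has probability $\delta-\pi_3^2<\delta$, types I and II together have probability above $\delta$, and $2\pi_2^2>1$. In this part, constants may depend on these choices.

Condition on a pool whose counts $N_1,N_2,N_3$ are within a small multiple of $N$ of their means. This excludes probability $O(e^{-cn})$. There are $K=\binom N3$ possible test triples and, for each, $K$ multisets. A triple is missed, meaning $R_{\rm test}>R^{\rm occ}$, exactly when at most $\delta K$ multisets have at least its risk. Thus all $K_0=\binom{N_1+N_2}3-\binom{N_2}3$ triples of type I are missed.

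For a type II triple containing the $j$-th largest low value, the number of such multisets is
$$\binom{N_1+N_2+1}3-\binom{N_2+2}3+(j-1)\binom{N_1}2=K_0-E+(j-1)\binom{N_1}2,$$
where $E=N_2^2-\binom{N_1+N_2}2\ge cN^2$. The largest missed index $j^*$ satisfies $1\le j^*<N_3$, by the choice of probabilities. Since index $j^*+1$ is not missed, the number of missed triples is at least $K_0+j^*\binom{N_1}2>\delta K+E$. The miss probability is therefore at least $\delta+c/n-O(e^{-cn})$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: Reduction to a pooled reference.** By exchangeability, we may fix the $N$ curves and take the test set to be a uniform $m$-subset. We construct numbers $R_0(\lambda)$, depending only on the pool, such that
$$\mathbb P(R_{\rm test}(\lambda)>R_0(\lambda))\le\delta_1,\qquad\mathbb P(R^+(\lambda)<R_0(\lambda))\le\delta_2,\tag{5}$$
where $\delta_1,\delta_2$ do not depend on $\lambda$ and sum to $\delta$. This gives the first assertion. The event in the second assertion is contained in
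$$\bigcup_{\lambda:\,R_0(\lambda)\le\alpha}\{R_{\rm test}(\lambda)>\alpha\}\ \cup\bigcup_{\lambda:\,R_0(\lambda)>\alpha}\{R^+(\lambda)\le\alpha\}.$$
Each union runs over nested subsets of a finite set, so it is empty or equals one of its members. By (5), their probabilities are at most $\delta_1$ and $\delta_2$.

**Step 2: Small batches.** We treat a general level $u\in(0,1)$ in place of $\delta-\Delta$, and obtain $\delta_1+\delta_2=u+\Delta$. Put $\gamma=\rho^{2/3}$; we may assume $u+\gamma<1$. Let $R_0$ be the upper $(u+\gamma)$-quantile of $R(X_S)$ over all $m$-subsets of the pool, so that $\delta_1=u+\gamma$.

The family $\{S:R(X_S)\ge R_0\}$ has density $\mu\ge u+\gamma$. Let $\hat\mu$ be its density among subsets disjoint from the test set. As a function of the test set, $\hat\mu$ is the image of the family's indicator under the normalized adjacency operator of the Kneser graph.

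That symmetric operator has eigenvalues $(-1)^j\binom{n-j}{m-j}/\binom nm$ for $0\le j\le m$, with $j=0$ corresponding to the constants [16]. The others have modulus at most $\rho$, so $\mathbb E(\hat\mu-\mu)^2\le\rho^2/4$. Since $R^+<R_0$ implies $\hat\mu\le u$, Chebyshev's inequality gives $\delta_2=\rho^2/(4\gamma^2)=\gamma/4$.

**Step 3: Large batches.** With $F_N$ the pooled CDF, take
$$R_0=\min\{T(F_N-nd/N),\ T(F_N)+b/2\}.$$
After ties in the pool are broken by a fixed order, the occupancy vector is uniform and $\sup(\widehat F_n-\widehat F_m)\le D$. With probability at least $1-\delta/4$, therefore,
$$\widehat F_m\ge F_N-nd/N\ge\widehat F_n-d,$$
and $T$ reverses these inequalities. By Lemma A.1 and Markov's inequality, each of $T(\widehat F_m)$ and $T(\widehat F_n)$ is within $b/2$ of $T(F_N)$ with probability at least $1-\delta/4$. Hence (5) holds with $\delta_1=\delta_2=\delta/2$. ∎

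### A.4 Proof of Proposition 3.4

Put $\eta=\sqrt{m/n}\le1$, and assume $u<v$.

**Step 1: The bound with $\omega$.** Write $R_{\rm test}=\sum_jw_jF^{-1}(V_j)$. The event $A=\{R_{\rm test}\le q(v)\}$ has probability at least $1-v$. By Lemma A.2, $A^r$ has probability at least $1-u$ for some $r\le C(v-u)/\sqrt m$.

Since $\sin^2$ is 1-Lipschitz, each vector in $A^r$ is coordinatewise within $r$ of a vector in $A$. The open interval between $F^{-1}(s)$ and $F^{-1}(s')$ has mass at most $|s-s'|$. By (3), the risk on $A^r$ is at most $q(v)+(1+\sqrt n\,r)\omega$, which therefore bounds $q(u)$.

**Step 2: A smoothed risk.** If $\eta^2>\delta/64$, then (1) and Lemma A.1 place both quantiles within $C\Omega$ of $T(F)$, and we are done. Assume $\eta^2\le\delta/64$.

Let $\tilde g(t)=\sqrt n\int_t^{t+n^{-1/2}}g$. Then $|\tilde g-g|\le\Omega$, and $\tilde g$ is $\sqrt n\,\Omega$-Lipschitz. For $x\in[0,1]$ put $p=F(x)$, and call $x$ *central* if $mp(1-p)>\eta^{-2}$. Let $\Pi_p$ be the projection onto $[p/2,(1+p)/2]$. Define
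$$g_x(s)=\begin{cases}\tilde g(\theta(\Pi_p s)),&x\text{ central},\\ g(\theta(s)),&\text{otherwise},\end{cases}\qquad Y=\int_0^1g_x(\widehat F_m(x))\,dx .$$

Let $U_m$ be the uniform empirical CDF with $\widehat F_m=U_m\circ F$, and put $p_0=1/(m\eta^2)$. Central points satisfy $p\wedge(1-p)\ge p_0$. The process $U_m(p)/p$ is a reverse martingale, so the $L^2$ maximal inequality gives
$$\mathbb P\big(U_m(p)<p/2\text{ for some }p\in[p_0,1]\big)\le4/(mp_0)=4\eta^2 .$$
The reflected bound holds for $1-U_m$. So with probability at least $1-8\eta^2$, no projection is active. On that event, $|Y-R_{\rm test}|\le\Omega$ by (4).

**Step 3: The effect of one test loss.** On the range of $\Pi_p$ we have $\theta'\le1/\sqrt{p(1-p)}$. For non-central $x$, the increments of $g_x$ on the grid $\{k/m\}$ have sizes $w_j\le\Omega$. In both cases,
$$\big|g_x(\tfrac{k+1}m)-g_x(\tfrac km)\big|\le\Omega\min\Big\{1,\ \frac1{\eta\sqrt{mp(1-p)}}\Big\}.$$
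Changing one test loss therefore changes $Y$ by at most $\Omega$. Also, $\mathbf 1\{X_i\le x\}$ has standard deviation $\sqrt{p(1-p)}$. Minkowski's inequality gives $\sqrt{\mathrm{Var}_i\,Y}\le\Omega/(\eta\sqrt m)$ everywhere.

**Step 4: Short intervals carry mass.** Apply Lemma A.3 to $\phi=\min\{1,(Y-r)_+/\Omega\}$. By Step 3, the integrand vanishes unless $r-\Omega<Y<r+2\Omega$. It is always at most $(\frac1{16}+\frac1{2\eta^2})^{1/2}\le1/\eta$. Hence
$$\mathbb P(r-\Omega<Y<r+2\Omega)\ge\eta\,J(\mathbb E\phi).$$

Put $u'=u-8\eta^2\ge\delta/8$, $v'=v+8\eta^2\le13/16$ and $I=(q_Y(v'),q_Y(u'))$. If $(r-\Omega,r+2\Omega)\subseteq I$, then
$$u'\le\mathbb P(Y>r+\Omega)\le\mathbb E\phi\le\mathbb P(Y>r)\le v'.$$
Every open subinterval of $I$ of length $3\Omega$ thus has probability at least $c\eta$. Since $\mathbb P(Y\in I)\le v'-u'$, the length of $I$ is at most $3\Omega(1+C(v'-u')/\eta)$.

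Step 2 gives $q(u)\le q_Y(u')+\Omega$ and $q(v)\ge q_Y(v')-\Omega$. As $v'-u'=v-u+16\eta^2$, the claim follows. ∎

### A.5 Proofs of Theorem 3.3 and Corollary 3.5

Let $\varepsilon=\min\{\Omega,\omega\}$ and $\eta=\sqrt{m/n}$. By (1) and Lemma A.1,
$$|M^*-T(F)|\le C\|R_{\rm test}-T(F)\|_2\le C\varepsilon(1+1/\eta).\tag{6}$$

**Step 1: Upper bound for large batches.** Here $m\ge cn$. So $b\le C\Omega$, and the DKW inequality gives $0\le d\le C/\sqrt n$. The bound $R^+$ lies between $T(\widehat F_n)$ and each of $T(\widehat F_n)+b$ and $T(\widehat F_n-d)$. The two parts of Lemma A.1 then give $\mathbb E|R^+-T(F)|\le C\varepsilon$. Combine this with (6).

**Step 2: Upper bound for small batches.** Put $u_0=\delta-\Delta\ge\delta/2$. A U-statistic of order $m$ with kernel in $[0,1]$ deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-2\lfloor n/m\rfloor t^2}\le e^{-t^2/\eta^2}$ [17].

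For $0\le s\le s_0:=\delta/(4\eta)$, apply this to the kernels $\mathbf 1\{R>q(u_0-s\eta)\}$ and $\mathbf 1\{R\ge q(u_0+s\eta)\}$. With probability at least $1-2e^{-s^2}$,
$$q(u_0+s\eta)\le R^+\le q(u_0-s\eta).$$
These levels lie in $[\delta/4,3/4]$, and $\Delta\le\frac54\eta$. Proposition 3.4 yields
$$\mathbb P\big(|R^+-M^*|>C\varepsilon(1+s)\big)\le2e^{-s^2},\qquad0\le s\le s_0.\tag{7}$$

For the remaining tail, apply (1) conditionally on the calibration losses to the risk of a uniform $m$-subset. Unconditionally, that risk has the law of $R_{\rm test}$. Squaring, averaging and using (6) gives $\|R^+-M^*\|_2\le C\varepsilon/\eta$. Integrate (7), and use Cauchy–Schwarz beyond $s_0$:
$$\mathbb E|R^+-M^*|\le C\varepsilon+C\varepsilon\,\eta^{-1}e^{-s_0^2/2}\le C\varepsilon .$$

**Step 3: The optimal bound for binary losses.** Let $X_i=\mathbf 1\{U_i>p\}$ with $U_i$ uniform. Then $R_{\rm test}=\sum_jw_j\mathbf 1\{V_j>p\}$. Define $0<p_1<\dots<p_m<1$ by $\mathbb P(V_j>p_j)=\delta$. The events $\{V_j>p\}$ are nested in $j$, so
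$$M^*(p)=\sum_jw_j\mathbf 1\{p<p_j\}.\tag{8}$$

**Step 4: Spacing of the jumps.** We claim that, for $1\le j<m$,
$$\theta(p_{j+1})-\theta(p_j)\le C(t_{j+1}-t_j).\tag{9}$$
Put $a_j=\sqrt{m/(j(m-j))}$. Since $\theta'(u)=1/(2\sqrt{u(1-u)})$,
$$t_{j+1}-t_j\ge\frac1{2\sqrt{(j+1)(m+1-j)}}\ge\frac{a_j}{4\sqrt m}.\tag{10}$$

Suppose $a_j\le1/4$. Stirling's bounds give $\mathbb P(\mathrm{Bin}(m,p)=j)\le a_j$ for all $p$. Hence $\mathbb P(V_{j+1}\le p_j)\ge1-\delta-a_j\ge1/4$. By Lemma A.2, enlarging this event by $Ca_j/\sqrt m$ raises its probability to at least $1-\delta$. Thus $\theta(p_{j+1})\le\theta(p_j)+Ca_j/\sqrt m$, and (10) gives (9).

Suppose $a_j>1/4$. Each $V_i$ has mean $\bar v=i/(m+1)$ and variance at most $\bar v(1-\bar v)/m$. By (1) and (2), $|\theta(p_i)-t_i|\le C/\sqrt m$. By (10), $t_{j+1}-t_j\ge1/(16\sqrt m)$, so (9) holds again.

**Step 5: Lower bound.** Take the indices in a window attaining $\Omega$. By (9), their values $\theta(p_j)$ lie in an interval of length $C/\sqrt n$. By pigeonholing and (8), there are $p<p'$ with
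$$\theta(p')-\theta(p)\le\frac1{2\sqrt n},\qquad M^*(p)-M^*(p')\ge c\,\Omega .$$
The two calibration laws $P,P'$ have Hellinger affinity $\cos^n(\theta(p')-\theta(p))$. By Cauchy–Schwarz, $\int\min(dP,dP')$ is at least half the squared affinity, hence at least $\frac12(1-\frac1{4n})^n\ge\frac38$. By the triangle inequality, the two expected errors of any $\widetilde R$ sum to at least $\frac38c\,\Omega$. This proves the theorem.

**Step 6: The corollary.** Take $\varepsilon$ as in Corollary 3.5. By Markov's inequality, each $\lambda$ with $|M^*(\lambda)-\alpha|\ge t$ is misclassified with probability at most $C\varepsilon/t$. Within each of the two classes of $\lambda$, these events are nested. Their union is the limit of a monotone sequence of them, so it obeys the same bound. ∎

### A.6 Proof of Theorem 3.6

For large $n$ we are in the small-batch case. Write $G,\chi,\sigma$ for the values at $r$.

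**Step 1: The first projection cannot degenerate.** We show that
$$G\in[\delta/4,3/4]\quad\Longrightarrow\quad m\|\chi\|_2^2\ge c/\log(em).\tag{11}$$
Here $m$ is held fixed. Represent the test losses as $F^{-1}(\sin^2\Theta_i)$, where the $\Theta_i$ are i.i.d. with law $\nu$ of density $\sin2t$ on $[0,\pi/2]$. The event $E=\{R_{\rm test}>r\}$ is symmetric and increasing in $\Theta$. Put $\xi(t)=\chi(F^{-1}(\sin^2t))$ and $\kappa=\varphi(\Phi^{-1}(G))\ge c$.

Let $\nu_\epsilon$ be the law of $(\Theta_1-\epsilon)_+$. Lowering every angle in this way maps the $\epsilon$-enlargement of $E^c$ into $E^c$. By Lemma A.2, as $\epsilon\downarrow0$,
$$\nu_\epsilon^m(E)\le G-\sqrt{2m}\,\kappa\epsilon+O_m(\epsilon^2).$$

The signed measure $\nu_\epsilon-\nu$ consists of an atom of mass at most $\epsilon^2$ and a density bounded in modulus by $2\epsilon$. Expanding the product measure gives
$$\nu_\epsilon^m(E)=G+m\int\xi\,d(\nu_\epsilon-\nu)+O_m(\epsilon^2)\ge G-2m\epsilon\int_0^{\pi/2}|\xi|\,dt-O_m(\epsilon^2).$$
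Comparing the two bounds yields $\int_0^{\pi/2}|\xi|\,dt\ge\kappa/\sqrt{2m}=:4a$.

Since $|\xi|\le1$, the two end intervals of length $a$ contribute at most $2a$. Cauchy–Schwarz on the rest gives
$$2a\le\|\chi\|_2\Big(\int_a^{\pi/2-a}\frac{dt}{\sin2t}\Big)^{1/2}=\|\chi\|_2\sqrt{\log\cot a},$$
which proves (11).

**Step 2: The limiting law.** It suffices to treat an arbitrary sequence $r=r_n$, passing to subsequences. Note that $R^+\le r$ if and only if $\widehat G(r)\le\delta-\Delta$.

Let $W_k$ be the total variance of the order-$k$ Hoeffding components of $\mathbf 1_E$, so that $\sum_{k\ge1}W_k\le1/4$. The order-$k$ part of $\widehat G(r)$ has variance $W_k\binom mk/\binom nk\le W_k\rho^k$. Therefore
$$\widehat G(r)-G=\rho\sum_{i=1}^n\chi(X_i)+\mathrm{Rem},\qquad\|\mathrm{Rem}\|_2\le\rho/2,\qquad\sigma^2=\rho W_1\le\rho/4 .$$

If $G\notin[\delta/4,3/4]$, Chebyshev's inequality shows that both terms in part 1 tend to the same limit, $0$ or $1$. Otherwise (11) gives $\sigma^2\ge c\rho/\log(em)$, so
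$$(\rho+\Delta)/\sigma\le C\big(\rho\log^3(em)\big)^{1/6}\to0 .$$
The variable $Z=(\rho/\sigma)\sum_i\chi(X_i)$ has variance one and summands bounded by $\rho/\sigma$. By Lindeberg's theorem, $Z\Rightarrow\mathcal N(0,1)$. Moreover,
$$(\widehat G(r)+\Delta-G)/\sigma=Z+o_p(1).\tag{12}$$
Convergence of CDFs to $\Phi$ is uniform, so part 1 follows.

**Step 3: The local lower bound.** Take $r=\alpha$ and $\epsilon=h\rho/\sigma\to0$, so that $n\epsilon^2\|\chi\|_2^2=h^2$. Let $dF_\pm=(1\pm\epsilon\chi)\,dF$.

Expand the likelihood ratio of the test batch into orthogonal terms. Its linear part changes $\mathbb P(E)$ by $\pm m\epsilon\|\chi\|_2^2=\pm h\sigma$. Its higher-order part has squared norm
$$(1+h^2/n)^m-1-mh^2/n=O(\rho^2)=o(\sigma^2).$$
Hence $\mathbb P_\pm(E)=\delta\pm(h+o(1))\sigma$.

On the calibration set, $\epsilon^2\sum_i\chi(X_i)^2$ has mean $h^2$ and variance at most $h^2\epsilon^2$. The calibration likelihood ratios thus satisfy
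$$\log L_\pm=\pm hZ-h^2/2+o_p(1),\qquad\mathbb EL_\pm^2\le e^{h^2}.$$
The two error probabilities of any rule sum to at least $\mathbb E\min(L_+,L_-)$. By uniform integrability, this tends to $2\Phi(-h)$. For PQRC, (12) gives $\mathbb E[L_+\mathbf 1\{R^+\le\alpha\}]\to\Phi(-h)$ and $\mathbb E[L_-\mathbf 1\{R^+>\alpha\}]\to\Phi(-h)$. ∎

### A.7 Proof of Proposition 3.2

Fix the pool. For each split, the families $\{S:R(X_S(\lambda))>\alpha\}$ of calibration subsets are nested in $\lambda$. Order the subsets so that these families are initial segments. Generate the $i$-th sampled subset as the one in position $\lceil U_i\binom nm\rceil$, where the uniforms $U_1,\dots,U_B$ are independent of the split. Then, simultaneously in $\lambda$,
$$R_B^+(\lambda)\le\alpha\iff\widehat G_\lambda(\alpha)<U_{(\ell)} .$$
For a fixed $\lambda$, ordering by decreasing risk gives the same equivalence simultaneously in $\alpha$.

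Apply Step 2 of Appendix A.3 conditionally, with $u=U_{(\ell)}$. Both failure probabilities are at most $\mathbb EU_{(\ell)}+\Delta=\ell/(B+1)+\Delta\le\delta$.

Finally, $U_{(\ell)}=\delta-\Delta+O_p(B^{-1/2})$, while (11) gives $\sigma\ge c/\sqrt n$ whenever $G\in[\delta/4,3/4]$. If $B/n\to\infty$, the random level adds only an $o_p(1)$ term to (12). ∎

### A.8 Proof of the rates in Section 4

For VaR, and for CVaR with $m\tau\le1$, a single weight equals one, so $\Omega=1$.

For CVaR with $m\tau>1$, the largest weight is $1/(m\tau)$, and only the top $\lceil m\tau\rceil$ indices carry weight. By (10), their points $t_j$ are at least $1/(4m\sqrt\tau)$ apart. Hence
$$\frac1{m\tau}\le\Omega\le\frac1{m\tau}+\frac4{\sqrt{n\tau}} .$$
These points lie in an interval of length $C\sqrt\tau$, so pigeonholing also gives $\Omega\ge c\min\{1,(n\tau)^{-1/2}\}$. The mean is the case $\tau=1$. ∎
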